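\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}

\title[Joint recovery of bed and basal drag]{One surface velocity field determines the bed and the basal drag of a generic Stokes glacier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the inverse Robin problem of ice sheet modelling when the hidden boundary is also unknown. For three-dimensional, gravity-driven Stokes flow over a periodic bed, we prove that the velocity on an arbitrarily small part of the surface determines both the bed and the basal drag coefficient. The true pair has to avoid an exceptional set, which is meagre and has probability zero under Mat\'ern laws. The competing pair is arbitrary, and no measurement of depth or pressure is needed. We prove a logarithmic stability estimate in the supremum norm on the whole bed, and deduce that the posterior mean for a Gaussian prior recovers both unknowns at a logarithmic rate. The phenomenon is three-dimensional: uniqueness fails for the Laplace equation and for flowline models.
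\end{abstract}

\maketitle

\section{Introduction}
A simulation of an ice sheet needs two fields that are hidden under the ice: the elevation of the bed and the basal drag coefficient. The surface elevation and the surface velocity can be observed. If the bed is known, finding the drag from these observations is an inverse Robin problem \cite{AG}. In practice the bed is known only in part, and it is a basic question whether the two unknowns can be told apart from the surface. In this paper we answer this question for ice of constant viscosity.

Rasmussen, Seizilles, Girolami and Kazlauskaite \cite{RSGK} proved convergence rates for the posterior mean in the inverse Robin problem for the planar Laplace equation on a known domain. They left the Stokes system open and named two obstacles. The stability estimate at their disposal involves the pressure, and little is known about where the velocity vanishes on the hidden boundary. For a known boundary, logarithmic estimates away from the zeros of the velocity can be found in \cite{BEG,BCD}.

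For an unknown boundary, the scalar theory suggests a negative answer. One pair of Cauchy data of a harmonic function does not determine a Robin boundary \cite{CK}. Two suitable pairs determine the boundary and the coefficient \cite{Ba,PP}, with logarithmic stability \cite{Si}, and the Bayesian computations in \cite{NN} accordingly use several inputs. A related joint problem for elastic waves is studied in \cite{SCG}. A glacier, however, is driven by gravity, and at a given time it provides one measurement. The joint inversions in \cite{GR,OBCG} separate topography from slipperiness by linearising about a uniform slab, whose thickness is supplied in advance. The mass conservation method \cite{Mo} transports measured thicknesses along the flow. We know of no earlier uniqueness theorem for the bed and the drag together in the Stokes model.

We show that in three dimensions one measurement is generically enough (Theorems \ref{thm:generic} and \ref{thm:stab}). The result is global, and it includes the absolute thickness of the ice. It comes with a stability estimate that uses no pressure data and holds across the zeros of the basal velocity. This gives convergence of the posterior mean for both unknowns (Theorem \ref{thm:bayes}). Some genericity is necessary, since uniqueness fails for flowline and channel flows (Proposition \ref{prop:ex}).

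The mechanism is geometric. The surface data determine the flow by unique continuation. On a bed, the velocity is tangential and the shear traction is parallel to it. These two conditions do not involve the drag coefficient, and at a typical point they leave only two choices for the tangent plane. A false bed must therefore be an integral surface of a plane field determined by the data. In two dimensions such a field is always integrable. In three dimensions there is a Frobenius obstruction.

The main work is to show that this obstruction is effective for generic beds and drags. We use transversality, in the tradition of \cite{Uh}. The usual duality argument falls short, because two unknown functions give only two of the three Cauchy conditions needed for the adjoint state. We therefore pass to second derivatives and show that they have infinite rank, a strategy due to Henry \cite{He}. The missing directions come from an effect known in microfluidics: finely patterned friction pushes a fluid across its direction of motion \cite{BV}.

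Section \ref{sec:model} describes the model and states the deterministic results. Section \ref{sec:bayes} treats the Bayesian approach, and Section \ref{sec:ex} gives the examples of non-uniqueness. Forward regularity, stability and genericity are proved in Appendices \ref{app:forward}, \ref{app:stab} and \ref{app:generic}.

We write $x=(x',x_3)\in\T^2\times\R$, where $\T=\R/2\pi\mathbb Z$, and we identify functions on a graph over $\T^2$ with functions on $\T^2$. Positive constants $c,C$ may change from line to line.

\section{The inverse Robin problem with an unknown bed}\label{sec:model}
\subsection{Stokes' model}
The surface elevation $s\in C^\infty(\T^2)$ and the constant body force $f=(f',f_3)\in\R^3$ are known. The coordinates follow the mean slope, and we assume $f'\ne0$. The unknown bed $b$ and drag coefficient $\beta$ are parametrised by
\[
b=s-e^{\theta^1},\qquad \beta=e^{\theta^2},\qquad \theta=(\theta^1,\theta^2)\in\Theta:=H^{10}(\T^2;\R^2).
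\]
We have not tried to lower the Sobolev index. The ice occupies $\cO=\cO_\theta=\{b(x')<x_3<s(x')\}$, with surface $\Gamma_s$, bed $\Gamma_b$ and outward normal $\nu$. Put $E(u)=\frac12(\nabla u+\nabla u^T)$ and $T(u,p)=2E(u)-pI$. The velocity $u=u_\theta$ and the pressure $p$ solve
\begin{equation}\label{eq:stokes}
\begin{aligned}
-\Delta u+\nabla p=f,\qquad \dv u&=0&&\text{in }\cO,\\
T(u,p)\nu&=0&&\text{on }\Gamma_s,\\
u\cdot\nu=0,\qquad (T(u,p)\nu)_{\tan}+\beta u&=0&&\text{on }\Gamma_b.
\end{aligned}
\end{equation}
These are the usual boundary conditions for grounded ice. They differ from those in \cite{RSGK} in that the stress is symmetric and the bed is impermeable. For a nonempty open set $\Gamma\subset\Gamma_s$, the forward map is
\[
\cG(\theta)=u_\theta|_\Gamma .
\]
Let $\mathcal R(M)=\{\theta:\|\theta\|_\Theta\le M\}$. Let $\iota_\theta(x',t)=(x',b+t(s-b))$ map $\T^2\times[0,1]$ onto $\overline{\cO_\theta}$.

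\begin{lemma}\label{lem:forward}
For $\theta\in C^{7,1/2}$, problem \eqref{eq:stokes} has a unique solution, and $\theta\mapsto(u,p)\circ\iota_\theta$ is real analytic from $C^{7,1/2}$ to $C^{6,1/2}\times C^{5,1/2}$. This map is bounded and Lipschitz on each $\mathcal R(M)$.
\end{lemma}

\subsection{Sliding surfaces}
We call a $C^2$ surface with unit normal $n$ a \emph{sliding surface} for a vector field $u$ if
\begin{equation}\label{eq:sliding}
u\cdot n=0\quad\text{and}\quad (u\times n)\cdot E(u)n=0
\end{equation}
at each of its points. The bed is a sliding surface for $u_\theta$, whatever the value of $\beta$.

Write $A=(\partial_ju_i)_{ij}$ and $E=E(u)$, and let $R$ be the matrix of $v\mapsto u\times v$. Define
\begin{equation}\label{eq:F}
\begin{gathered}
K=\tfrac12(ER-RE),\qquad L=(u\cdot\nabla)K-AK-KA^T,\\
F[u]=-\tfrac12\tr(RKR^2L).
\end{gathered}
\end{equation}
The matrices $K$ and $L$ are symmetric, and $F[u]$ is a polynomial in $u$, $\nabla u$ and $\nabla^2u$. It is the Frobenius obstruction mentioned in the introduction.

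\begin{lemma}\label{lem:F}
The function $F[u]$ vanishes on every sliding surface for $u$.
\end{lemma}

For $\theta\in\Theta$ we define a vector field and a function on $\T^2$ by
\[
\bar u(x')=(u_1,u_2)(x',b(x')),\qquad g(x')=(\partial_{x_3}F[u])(x',b(x')).
\]
The trajectories of $\bar u$ are the projections of the basal streamlines.

\begin{assumption}\label{ass}
The parameter $\theta\in\Theta$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item The open set $\cO_\theta$ contains no sliding surface for $u_\theta$.
\item Every zero of $\bar u$ is hyperbolic, that is, $\nabla\bar u$ has no eigenvalue on the imaginary axis there.
\item The function $g$ does not vanish identically on any nonconstant arc of a trajectory of $\bar u$.
\item The bed $b$ is not real analytic on any nonempty open set.
\end{enumerate}
\end{assumption}

Let $\Theta_*$ be the set of such parameters. It does not depend on $\Gamma$. The Mat\'ern laws $\tilde\Pi_\alpha$ in the next statement are defined in \eqref{eq:prior}.

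\begin{theorem}[Genericity]\label{thm:generic}
For every $\alpha\ge10$, the set $\Theta_*\cap H^\alpha$ is residual in $H^\alpha(\T^2;\R^2)$. For every $\alpha>11$, we have $\theta\in\Theta_*$ for $\tilde\Pi_\alpha$-almost every $\theta$.
\end{theorem}

\subsection{Uniqueness and stability}
In the next theorem only $\theta_0$ is required to be generic.

\begin{theorem}\label{thm:stab}
Let $\theta_0\in\Theta_*$.
\begin{enumerate}[label=(\roman*)]
\item If $\theta\in\Theta$ and $\cG(\theta)=\cG(\theta_0)$, then $b=b_0$ and $\beta=\beta_0$.
\item For every $M>0$ there are $C,\sigma>0$, depending on $\theta_0,M,s,f$ and $\Gamma$, such that for all $\theta\in\mathcal R(M)$
\[
\|\theta-\theta_0\|_{L^\infty(\T^2)}\le C\Big[\log\Big(2+\|\cG(\theta)-\cG(\theta_0)\|_{L^2(\Gamma)}^{-1}\Big)\Big]^{-\sigma}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The proof that $b=b_0$ uses the basal condition of the competing flow only through \eqref{eq:sliding}. It therefore also excludes a different bed with any other sliding law in which the drag is parallel to the velocity.
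\end{remark}

\section{The Bayesian approach}\label{sec:bayes}
We use the observation model of \cite{RSGK,Ni}. The data $D_N=(Y_i,X_i)_{i=1}^N$ are
\[
Y_i=\cG(\theta)(X_i)+\varepsilon_i,\qquad i=1,\dots,N,
\]
where the $X_i$ are uniform on $\Gamma$, the $\varepsilon_i$ are standard normal in $\R^3$, and all are independent. Their law is $P_\theta^N$. For a prior $\Pi_N$ on $\Theta$, the posterior is
\[
d\Pi_N(\theta|D_N)\propto e^{\ell_N(\theta)}d\Pi_N(\theta),\qquad
\ell_N(\theta)=-\frac12\sum_{i=1}^N|Y_i-\cG(\theta)(X_i)|^2 .
\]
It is well defined by Lemma \ref{lem:forward}. We normalise the measure on $\Gamma$ to have mass one and put $d_\cG(\theta,\theta_0)=\|\cG(\theta)-\cG(\theta_0)\|_{L^2(\Gamma)}$.

\subsection{Choice of prior}
Let $(\phi_k)_{k\in\mathbb Z^2}$ be the real trigonometric orthonormal basis of $L^2(\T^2)$. For $\alpha>11$, let $\tilde\Pi_\alpha$ be the law of $\tilde\theta=(\tilde\theta^1,\tilde\theta^2)$, where
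\begin{equation}\label{eq:prior}
\tilde\theta^j=\sum_{k\in\mathbb Z^2}(1+|k|^2)^{-\alpha/2}Z_{jk}\phi_k,\qquad Z_{jk}\overset{\rm iid}{\sim}N(0,1).
\end{equation}
This is a stationary Gaussian measure with full support in $\Theta$, and its reproducing kernel Hilbert space is $H^\alpha$. As in \cite{MNP,RSGK}, we shrink the prior with the sample size. We let $\Pi_N$ be the law of $N^{-1/4}\tilde\theta$.

\subsection{Convergence of the posterior mean}
\begin{theorem}\label{thm:bayes}
Let $\alpha>11$ and $\theta_0\in\Theta_*\cap H^\alpha$. There are $C,\sigma>0$ such that, with $P_{\theta_0}^N$-probability tending to one,
\[
\Pi_N\big(\|\theta-\theta_0\|_{\infty}>C(\log N)^{-\sigma}\,\big|\,D_N\big)\le e^{-\sqrt N}
\]
and
\[
\|\mathbb E[\theta|D_N]-\theta_0\|_{\infty}\le C(\log N)^{-\sigma}.
\]
The bed and the drag computed from the posterior mean converge uniformly at the same rate.
\end{theorem}

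By Theorem \ref{thm:generic}, this covers a residual subset of $H^\alpha$, and almost every draw from $\tilde\Pi_{\alpha'}$ when $\alpha'>\alpha+1$.

\begin{proof}
We use \cite[Theorem 1.3.2 and its proof]{Ni} with $\delta_N=N^{-1/4}$, in the following form. Suppose that $\cG$ is uniformly bounded on a set $\mathcal R\ni\theta_0$, and that for some $C_2>C_1+2$ and all large $N$:
\begin{enumerate}[label=(\alph*)]
\item $\Pi_N(\theta\in\mathcal R:\ d_\cG(\theta,\theta_0)\le\delta_N)\ge e^{-C_1\sqrt N}$;
\item $\Pi_N(\mathcal R^c)\le e^{-C_2\sqrt N}$;
\item $\mathcal R$ is covered by at most $e^{\sqrt N}$ balls of $d_\cG$-radius $\delta_N$.
\end{enumerate}
Then for $0<C_3<C_2-C_1-2$ there is $C$ such that, with probability tending to one, the set $\mathcal A_N=\{\theta\in\mathcal R:d_\cG(\theta,\theta_0)\le C\delta_N\}$ satisfies
\begin{equation}\label{eq:contr}
\Pi_N(\mathcal A_N^c|D_N)\le e^{-C_3\sqrt N},\qquad
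\int e^{\ell_N(\theta)-\ell_N(\theta_0)}d\Pi_N\ge e^{-(C_1+2)\sqrt N}.
\end{equation}

Take $\mathcal R=\mathcal R(M)$ with $M\ge\|\theta_0\|_\Theta+1$. By Lemma \ref{lem:forward}, the event in (a) contains $\{\|\theta-\theta_0\|_\Theta\le c\delta_N\}$, where $c$ does not depend on $M$. By the Cameron--Martin theorem and symmetry, this ball has mass at least
\[
\exp\big(-\tfrac12\sqrt N\|\theta_0\|_{H^\alpha}^2\big)\,\tilde\Pi_\alpha(\|\theta\|_\Theta\le c).
\]
So (a) holds with $C_1$ independent of $M$. By Fernique's theorem, (b) holds with $C_2=C_1+7$ if $M$ is large. The surface velocities of the elements of $\mathcal R(M)$ are bounded in $C^6(\Gamma_s)$. The logarithm of the covering number in (c) is therefore $O(\delta_N^{-1/3})$, which proves (c).

Thus \eqref{eq:contr} holds with $C_3=C_1+4$. On $\mathcal A_N$, Theorem \ref{thm:stab} gives $\|\theta-\theta_0\|_\infty\le C(\log N)^{-\sigma}$. This proves the first claim.

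By Fubini's theorem, $\int\|\theta-\theta_0\|_\infty^2e^{\ell_N(\theta)-\ell_N(\theta_0)}d\Pi_N$ has bounded expectation. So it is at most $e^{\sqrt N}$ with probability tending to one. The Cauchy--Schwarz inequality and \eqref{eq:contr} then give
\[
\int_{\mathcal A_N^c}\|\theta-\theta_0\|_\infty\,d\Pi_N(\theta|D_N)\le e^{-\sqrt N/2}.
\]
This proves the second claim. The last one holds because $\theta\mapsto(b,\beta)$ is locally Lipschitz in the supremum norm.
\end{proof}

\section{Examples of non-uniqueness}\label{sec:ex}
Uniqueness fails in the two standard reduced geometries.

\begin{proposition}\label{prop:ex}
Let $f_2=0$, $\Gamma=\Gamma_s$ and $\theta\in\Theta$.
\begin{enumerate}[label=(\roman*)]
\item (Flowlines.) Suppose that $s$ and $\theta$ do not depend on $x_2$, and that $\bar u$ has no zero. Then a one-parameter family of distinct beds, with suitable drags, gives the data $\cG(\theta)$.
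\item (Channels.) Suppose that $s$ is constant and that $\theta$ does not depend on $x_1$. Then every smooth bed $\tilde b(x_2)>b$ that is close enough to $b$ in $C^1$ gives the data $\cG(\theta)$, with a suitable drag.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $u\neq0$ on $\Gamma_b$. Let $\tilde b>b$ be smooth and $C^1$-close to $b$, and suppose that its graph is a sliding surface. On this graph, $\tilde\beta=-u\cdot T(u,p)\nu/|u|^2$ is smooth and close to $\beta$, hence positive. The restriction of $(u,p)$ then solves \eqref{eq:stokes} for $(\tilde b,\tilde\beta)$. It remains to find such surfaces.

(i) By uniqueness and symmetry, $u$ is independent of $x_2$ and $u_2=0$. The function $\psi=\int_b^{x_3}u_1\,dx_3$ is constant along the flow and vanishes on $\Gamma_b$. There $\partial_3\psi=u_1\ne0$. So the nearby level sets of $\psi$ in $\cO$ are analytic graphs, which converge to $\Gamma_b$ in $C^1$. They satisfy \eqref{eq:sliding} because the flow is planar.

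(ii) Here $u=(w(x_2,x_3),0,0)$ and $p=f_3(x_3-s)$, where $-\Delta w=f_1$, $\partial_\nu w=0$ on $\Gamma_s$ and $\partial_\nu w+\beta w=0$ on $\Gamma_b$. By the maximum principle and Hopf's lemma, $f_1w>0$ on $\overline\cO$. Every graph that is independent of $x_1$ satisfies \eqref{eq:sliding}.
\end{proof}

The hypothesis of (i) is open among flowline configurations and holds for a uniform slab. So there is no generic uniqueness theorem of the above form in two dimensions. Part (ii) is the non-uniqueness of the scalar problem, compare \cite{CK}.

\section{Conclusions}
For a generic three-dimensional Stokes glacier, the surface velocity separates bed topography from basal drag, and Bayesian inference with a Gaussian prior recovers both. Flowline and channel reductions lose this information. Our results concern constant viscosity and periodic geometry, and they use all three components of the surface velocity. The constants depend on the true configuration and are not explicit. We leave open the extension to Glen's flow law, and whether generic analytic beds are determined without further information.

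\appendix
\section{Forward regularity}\label{app:forward}
\begin{proof}[Proof of Lemma \ref{lem:forward}]
Let $\mathcal V=\{\varphi\in H^1(\cO)^3:\varphi\cdot\nu=0\text{ on }\Gamma_b\}$ and
\[
a(v,\varphi)=\int_\cO2E(v):E(\varphi)+\int_{\Gamma_b}\beta v\cdot\varphi .
\]
Periodic rigid motions are constant, so $a$ is coercive by Korn's inequality. The divergence maps $\mathcal V$ onto $L^2(\cO)$, since nothing is imposed on $\Gamma_s$. Hence for each $\Lambda\in\mathcal V^*$ there is a unique $(v,q)\in\mathcal V\times L^2$ with
\begin{equation}\label{eq:weak}
\dv v=0,\qquad a(v,\varphi)-\int_\cO q\dv\varphi=\Lambda(\varphi)\quad\text{for all }\varphi\in\mathcal V,
\end{equation}
and $\|v\|_{H^1}+\|q\|_{L^2}\le C\|\Lambda\|$.

The traction and slip conditions satisfy the complementing condition for the Stokes system. So elliptic regularity and the local and global Schauder estimates apply \cite{ADN,SS}. Let $\tau_j=\partial_j(x',b(x'))$ for $j=1,2$. Then
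\[
(v,q)\mapsto\big(\dv T(v,q),\ \dv v,\ T\nu|_{\Gamma_s},\ v\cdot\nu|_{\Gamma_b},\ (T\nu+\beta v)\cdot\tau_j|_{\Gamma_b}\big)
\]
is an isomorphism from $C^{6,1/2}\times C^{5,1/2}$ onto the product of the spaces $C^{k,1/2}$ with $k=4,5,5,6,5$. Its pullback by $\iota_\theta$ acts between fixed spaces and depends analytically on $\theta\in C^{7,1/2}$. So does the inverse. The last claim follows because $\mathcal R(M)$ is convex and compact in $C^{7,1/2}$.
\end{proof}

For a tangential field $k$ on $\Gamma_b$, let $Sk$ be the velocity that solves \eqref{eq:weak} with $\Lambda(\varphi)=\int_{\Gamma_b}k\cdot\varphi$. We need its behaviour when $k$ is concentrated near a point $y\in\Gamma_b$. Take orthonormal coordinates $z=(z',z_3)$ centred at $y$, with the $z_3$-axis along the inward normal. For real $\chi\in C_c^\infty(\R^2)$ and small $r>0$, let $\chi_r$ be the function on $\Gamma_b$ that equals $\chi(z'/r)$ near $y$ and vanishes elsewhere. If $b\in H^\alpha$, then $\chi_r\in H^\alpha$. Hats denote Fourier transforms in $z'$, and
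\[
m(\xi)=\frac1{|\xi|}\Big(I-\frac{\xi\otimes\xi}{2|\xi|^2}\Big),\qquad\xi\in\R^2\setminus\{0\}.
\]

\begin{lemma}\label{lem:blow}
Let $k$ be tangential and of class $C^{5,1/2}$ near $y$, and put $k_0=k(y)\in\R^2$.
\begin{enumerate}[label=(\roman*)]
\item As $r\to0$, the fields $V_r(z)=r^{-1}S(\chi_rk)(rz)$ converge, locally in $C^6$ up to the flattened boundary, to the field $V=(V',V_3)$ on $\{z_3\geq0\}$ given by
\begin{equation}\label{eq:V}
\begin{aligned}
\hat V'&=\Big(\frac{k_0}{|\xi|}-\frac{(1+|\xi|z_3)(\xi\cdot k_0)\,\xi}{2|\xi|^3}\Big)e^{-|\xi|z_3}\hat\chi,\\
\hat V_3&=-\frac{iz_3\,\xi\cdot k_0}{2|\xi|}\,e^{-|\xi|z_3}\hat\chi .
\end{aligned}
\end{equation}
\item If $\tilde k$ is tangential and continuous near $y$, and $\tilde k_0=\tilde k(y)$, then
\begin{equation}\label{eq:form}
r^{-3}\int_{\Gamma_b}\tilde\chi_r\,\tilde k\cdot S(\chi_rk)\longrightarrow
\frac1{4\pi^2}\int_{\R^2}\tilde k_0\cdot m(\xi)k_0\;\hat\chi\,\overline{\hat{\tilde\chi}}\,d\xi .
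\end{equation}
The limit is a symmetric bilinear form in $(\chi,\tilde\chi)$. It has infinite rank if $k_0\ne0$ and $\tilde k_0\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $q_r$ be the pressure of $S(\chi_rk)$, and put $Q_r(z)=q_r(rz)$. The trace embedding $H^1(\cO)\subset L^4(\Gamma_b)$ gives
\[
\|S(\chi_rk)\|_{H^1}+\|q_r\|_{L^2}\le C\|\chi_rk\|_{L^{4/3}}\le Cr^{3/2}.
\]
So $\|\nabla V_r\|_{L^2}$, $\|V_r\|_{L^6}$ and $\|Q_r\|_{L^2}$ are bounded. The rescaled bed tends to a plane, the rescaled drag $r\beta$ tends to zero, and the rescaled force tends to $\chi k_0$. The local Schauder estimates are uniform in $r$ and give convergent subsequences.

Every limit solves the homogeneous Stokes system in the half-space, with $V_3=0$ and $-\partial_3V'=\chi k_0$ on the boundary, and with $V\in L^6$ and $\nabla V,Q\in L^2$. Such a solution is unique. Indeed, the difference of two of them extends by reflection to a solution in $\R^3$. Its pressure is harmonic and in $L^2$, hence zero, and then its velocity is harmonic and in $L^6$, hence zero. The convolution of the Stokeslet with $2\chi k_0\delta(z_3)$ is a solution in this class, and its Fourier transform is \eqref{eq:V}.

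(ii) The limit follows from (i), since $\hat V'=m(\xi)k_0\hat\chi$ on the boundary. It is symmetric because $m$ is even. Let $k_0,\tilde k_0\ne0$. If $\tilde k_0\cdot m(\xi)k_0$ vanished identically, then taking $\xi\perp k_0$ would give $\tilde k_0\cdot k_0=0$. It would follow that $(\tilde k_0\cdot\xi)(k_0\cdot\xi)\equiv0$, which is impossible. So the multiplier is nonzero on an open set. If $\chi$ lies in the kernel of the form, then the entire function $\hat\chi$ vanishes on this set, and $\chi=0$.
\end{proof}

For $k_0=(1,0)$, formula \eqref{eq:V} gives
\begin{equation}\label{eq:symbols}
\widehat{E_{23}(V)}=\frac{z_3\,\xi_1\xi_2}{2|\xi|}e^{-|\xi|z_3}\hat\chi,\qquad
\big(\widehat{E_{33}(V)}-\widehat{E_{22}(V)}\big)\big|_{z_3=0}=-\frac{i\xi_1^3}{2|\xi|^3}\hat\chi .
\end{equation}

\section{Conditional stability estimates}\label{app:stab}
\begin{proof}[Proof of Lemma \ref{lem:F}]
Clearly $F[u]=0$ where $u=0$. Elsewhere put $e=u/|u|$, $P=I-e\otimes e$ and $X=u\cdot\nabla$. Since $R=PRP$ is skew, we have
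\[
\tr(PK)=\tr(ER)=0,\qquad \tr(PEPK)=\tr\big((PEP)^2R\big)=0.
\]
From $Xe=PAe$ we get $XP+PA+A^TP=2PEP$. Differentiating $\tr(PK)=0$ therefore gives
\[
\tr(PL)=-\tr\big((XP+PA+A^TP)K\big)=0 .
\]
So $K$ and $L$ are trace free on the plane $u^\perp$. Complete $e$ to a positive orthonormal frame $(e,t,n)$, and write $K_{tn}=t\cdot Kn$ and so on. Then $Rt=|u|n$, $Rn=-|u|t$ and $R^2=-|u|^2P$. Multiplying $2\times2$ matrices gives, for every vector field $u$,
\begin{equation}\label{eq:frame}
\begin{gathered}
F[u]=|u|^3(K_{tn}L_{nn}-K_{nn}L_{tn}),\\
K_{nn}=-|u|E_{tn},\qquad K_{tn}=\tfrac12|u|(E_{nn}-E_{tt}).
\end{gathered}
\end{equation}

Now let $n$ be the normal of a sliding surface, so that $K_{nn}=0$ on it. We differentiate $u\cdot n=0$ tangentially and use the symmetry of the shape operator. This gives $Xn=-A^Tn+(n\cdot An)n$. Hence
\[
0=X(n\cdot Kn)=L_{nn}+2(n\cdot An)K_{nn}=L_{nn},
\]
and $F[u]=0$ by \eqref{eq:frame}.
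\end{proof}

We record a consequence of \eqref{eq:F} and \eqref{eq:frame}. The polynomial $F[u]$ is affine in $\nabla^2u$. At a point where $E_{tn}=0$, with the frame frozen at that point,
\begin{equation}\label{eq:top}
F[u]=-|u|^5K_{tn}\,\partial_eE_{tn}+(\text{terms in $u$ and $\nabla u$}).
\end{equation}

Next we continue the data into the ice. We use \cite[Theorem 1.9]{ARRV} in the following form. Let $D$ be a bounded connected Lipschitz domain with an open Lipschitz boundary portion $\Sigma$. Let $\psi$ be harmonic in $D$ with $\|\psi\|_{H^1(D)}\le1$, and let its Cauchy data have norm at most $\varepsilon<1/2$ in $H^{1/2}(\Sigma)\times H^{-1/2}(\Sigma)$. Then $\|\psi\|_{L^2(D)}\le C|\log\varepsilon|^{-\mu}$. The constants $C,\mu>0$ depend only on the Lipschitz characters and the sizes of $D$ and $\Sigma$.

\begin{lemma}\label{lem:cauchy}
Let $\theta,\theta_0\in\mathcal R(M)$, with velocities $u,u_0$, and suppose that $\varepsilon=d_\cG(\theta,\theta_0)<1/2$. Then
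\[
\eta:=\|u-u_0\|_{C^3(\overline{\cO_\theta\cap\cO_{\theta_0}})}\le C|\log\varepsilon|^{-\mu},
\]
where $C,\mu>0$ depend only on $M,s,f$ and $\Gamma$. In particular, $\eta=0$ if $\varepsilon=0$.
\end{lemma}

\begin{proof}
Put $v=u-u_0$ and $q=p-p_0$. Let $\Sigma\subset\Gamma$ be the graph of $s$ over a small disc. Interpolation and Lemma \ref{lem:forward} give $\|v|_\Sigma\|_{C^2(\Sigma)}\le C\varepsilon^c$. On $\Sigma$, the equations $\dv v=0$ and $T(v,q)\nu=0$ say that
\[
\nu\cdot\partial_\nu v=-\dv_\Sigma v,\qquad \tau\cdot\partial_\nu v=-\nu\cdot\partial_\tau v,\qquad q=2\nu\cdot\partial_\nu v
\]
for tangent vectors $\tau$. So the traces of $\nabla v$ and $q$ are $O(\varepsilon^c)$ in $C^1(\Sigma)$. Moreover, $\partial_\nu q=-\nu\cdot\curl\curl v$ involves only tangential derivatives of $\curl v$, so it is $O(\varepsilon^c)$ as well.

Lift $v$ and $q$ to the domain
\[
D=\{x\in\R^3:|x'|<10,\ \max(b,b_0)<x_3<s\}.
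\]
It contains a full period, and its Lipschitz character is controlled by $M$ and $s$. The functions $q$ and $v_i-x_iq/2$ are harmonic in $D$ and bounded in $H^1(D)$. Their Cauchy data on $\Sigma$ are $O(\varepsilon^c)$. The quoted theorem gives $\|v\|_{L^2(D)}\le C|\log\varepsilon|^{-\mu}$. Interpolation with the $C^6$ bound finishes the proof, with a smaller $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
By Assumption \ref{ass}(ii), the zero set $\mathcal Z$ of $\bar u_0$ is finite. By Assumption \ref{ass}(iii), the open set $\{g_0\ne0\}$ is then dense.

(i) By Lemma \ref{lem:cauchy}, $u=u_0$ in $\cO_\theta\cap\cO_{\theta_0}$. If $b>b_0$ somewhere, then a piece of $\Gamma_b$ is a sliding surface for $u_0$ inside $\cO_{\theta_0}$. This contradicts Assumption \ref{ass}(i).

If $b<b_0$ somewhere, choose such a point $x'$ with $g_0(x')\ne0$. The point $(x',b_0(x'))$ lies in $\cO_\theta$, where $u$ and $F[u]$ are real analytic. Above $\Gamma_{b_0}$ we have $F[u]=F[u_0]$. So near this point $F[u]$ vanishes on $\Gamma_{b_0}$, and $\partial_{x_3}F[u]\neq0$. By the analytic implicit function theorem, $b_0$ is analytic near $x'$. This contradicts Assumption \ref{ass}(iv).

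Thus $b=b_0$ and $u=u_0$. The basal condition gives $(\beta-\beta_0)u_0=0$, and so $\beta=\beta_0$.

(ii) We may assume that $\theta_0\in\mathcal R(M)$. Let $\varepsilon$ and $\eta$ be as in Lemma \ref{lem:cauchy}, and put $h=b-b_0$. It suffices to prove $\|\theta-\theta_0\|_\infty\le C\eta^c$ for small $\varepsilon$. By (i) and the compactness of $\mathcal R(M)$ in $C^{7,1/2}$, we have $\|h\|_\infty\to0$ as $\varepsilon\to0$, uniformly in $\theta\in\mathcal R(M)$.

\emph{Step 1: the bed where $g_0\neq0$.} We claim that
\begin{equation}\label{eq:gh}
|g_0h|\le C(\eta+h^2)\quad\text{on }\T^2 .
\end{equation}
By Lemma \ref{lem:F}, $F[u]=0$ on $\Gamma_b$ and $F[u_0]=0$ on $\Gamma_{b_0}$. In the common domain, $F[u]-F[u_0]=O(\eta)$ in $C^1$. If $h(x')\ge0$, Taylor's formula gives
\[
O(\eta)=F[u_0](x',b)=g_0h+O(h^2).
\]
If $h(x')<0$, we expand $F[u]$ about $(x',b_0)$ and find
\[
0=F[u](x',b)=O(\eta)+(g_0+O(\eta))h+O(h^2).
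\]
This proves \eqref{eq:gh}. For each fixed $c_0>0$ and small $\varepsilon$, it follows that $|h|\le C\eta$ on $\{|g_0|\ge c_0\}$.

\emph{Step 2: transport along the bed.} We subtract the identities
\[
u(x',b)\cdot(\nabla b,-1)=0,\qquad u_0(x',b_0)\cdot(\nabla b_0,-1)=0 .
\]
Since $|u(x',b)-u_0(x',b_0)|\le C(\eta+|h|)$, this gives $|\bar u_0\cdot\nabla h|\le C(\eta+|h|)$. If $x'(t)$ is a trajectory of $\bar u_0$, Gronwall's inequality yields
\begin{equation}\label{eq:gron}
|h(x'(0))|+\eta\le e^{C|t|}\big(|h(x'(t))|+\eta\big).
\end{equation}
Fix a small $\rho_0>0$, and let $\mathcal K=\{\dist(\cdot,\mathcal Z)\ge\rho_0\}$. If $\mathcal Z$ is empty, then $\mathcal K=\T^2$. By Assumption \ref{ass}(iii) and compactness, there is $c_0>0$ such that all trajectories starting in $\mathcal K$ reach $\{|g_0|\geq c_0\}$ in a bounded time. Hence $|h|\le C\eta$ on $\mathcal K$.

\emph{Step 3: stagnation points.} Centre the coordinates at a point of $\mathcal Z$. By hyperbolicity there is a quadratic form $W$ with $\bar u_0\cdot\nabla W\ge|x'|^2$ for $|x'|\le\rho_0$, provided $\rho_0$ is small enough. Let $|x'(0)|=\rho\in(0,\rho_0)$. After reversing time and the sign of $W$ if necessary, we have $W(x'(0))\ge0$.

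As long as the trajectory stays in the disc, the following holds. For $t\le1$ we have $|x'(t)|\ge c\rho$, so $W(x'(1))\ge c\rho^2$. After that, $\dot W\ge cW$. Since $W$ is bounded on the disc, the trajectory reaches $\mathcal K$ within time $C(1+|\log\rho|)$. By \eqref{eq:gron}, $|h|\le C\eta\rho^{-C}$ wherever $\dist(\cdot,\mathcal Z)\ge\rho$. As $h$ is uniformly Lipschitz,
\[
\|h\|_\infty\le C(\eta\rho^{-C}+\rho).
\]
We optimise in $\rho$ and interpolate with the $C^2$ bound. This gives $\|h\|_{C^1}\le C\eta^c$.

\emph{Step 4: the drag.} On each bed, $\beta u=-2(E(u)\nu)_{\tan}$. Comparing these identities at the same $x'$ gives
\[
|\beta-\beta_0|\,|\bar u_0|\le C(\eta+\|h\|_{C^1})\le C\eta^c .
\]
The zeros of $\bar u_0$ are nondegenerate, so $|\bar u_0|\ge c\rho$ wherever $\dist(\cdot,\mathcal Z)\ge\rho$, for $\rho<\rho_0$. Since $\beta-\beta_0$ is uniformly Lipschitz, $\|\beta-\beta_0\|_\infty\le C(\eta^c/\rho+\rho)$. Take $\rho=\eta^{c/2}$. Finally, $s-b$ and $\beta$ are bounded below by a positive constant on $\mathcal R(M)$, so the estimates pass to $\theta$.
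\end{proof}

\section{Genericity}\label{app:generic}
Fix $\alpha\ge10$ and let $H=H^\alpha(\T^2;\R^2)$. We call a subset of $H$ \emph{negligible} if it lies in a countable union of closed sets that are null for every Gaussian measure with full support in $H$. Such closed sets have empty interior, so negligible sets are meagre. We use the following elementary form of the transversality theorem.

\begin{lemma}\label{lem:sard}
Let $d\geq0$, and let $\Phi$ be a $C^1$ map from an open subset of $H\times\R^d$ to $\R^{d+1}$. Consider the $\theta$ for which there is a $\zeta$ such that $\Phi(\theta,\zeta)=0$ and $D_\theta\Phi(\theta,\zeta)$ is onto. They form a negligible set.
\end{lemma}

\begin{proof}
The open set where $D_\theta\Phi$ is onto is a countable union of products of closed balls. The zeros of $\Phi$ in such a product project to a closed subset of $H$, since the second ball is compact. It remains to show that these projections are null for a given Gaussian measure with full support. By separability, it is enough to work near one zero.

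The Cameron--Martin space is dense. So it contains a subspace $H_0$ of dimension $d+1$ on which $D_\theta\Phi$ is bijective. Locally, the implicit function theorem expresses the $H_0$-component of a zero as a $C^1$ function of $\zeta$ and of the orthogonal component. Hence the projection meets each translate of $H_0$ in a $C^1$ image of a subset of $\R^d$, which is Lebesgue null. By Fubini's theorem, almost every $H_0$-translate of the projection has Gaussian measure zero. By the Cameron--Martin theorem, so does the projection itself.
\end{proof}

\begin{lemma}\label{lem:slides}
The set of $\theta\in H$ with $\bar u\equiv0$ is negligible.
\end{lemma}

\begin{proof}
The function $\phi(\theta)=\int_{\T^2}|\bar u|^2$ is analytic on $H$. For a flat bed, testing \eqref{eq:stokes} with the constant field $(f',0)$ gives $\int\beta\,\bar u\cdot f'=|f'|^2|\cO|$. So $\phi\not\equiv0$. At each zero of $\phi$, let $j\ge1$ be the least order of a nonzero derivative. There are directions $\vartheta_i$, taken from a fixed countable dense set, such that $D^{j-1}\phi[\vartheta_1,\dots,\vartheta_{j-1}]$ vanishes there and has nonzero differential. Apply Lemma \ref{lem:sard} with $d=0$ to these countably many functions.
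\end{proof}

\subsection{Control of jets}
Let $\cP_j$ be the space of homogeneous polynomial vector fields $v$ of degree $j$ with $\dv v=0$ and $\curl\Delta v=0$. We consider two kinds of jets.
\begin{itemize}
\item For $y\in\cO_\theta$, let $\cJ_y(\theta)\in\cP_0\oplus\dots\oplus\cP_3$ be the Taylor polynomial of degree three of $u_\theta$ at $y$.
\item For $y'\in\T^2$, let $\cJ_{y'}(\theta)=(\bar u(y'),\nabla\bar u(y'))\in\R^2\times\R^{2\times2}$. In this case we put $y=(y',b(y'))$.
\end{itemize}
By Lemma \ref{lem:forward}, these maps are $C^2$ jointly in $\theta$ and the base point. The next lemma is the main step.

\begin{lemma}\label{lem:hess}
Let $\theta\in H$ satisfy $\bar u\not\equiv0$. Let $\cJ$ be one of the maps above, and let $\ell\ne0$ be a linear functional on its target space. If the derivative of $\ell\circ\cJ$ vanishes at $\theta$, then its Hessian at $\theta$ has infinite rank.
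\end{lemma}

\begin{proof}
Suppose that the rank is finite. At a critical point the rank does not depend on the coordinates. So we may use $(b,\beta)$ in place of $\theta$, and we denote their variations by $h$ and $\gamma$. We write $\ell(v)$ for the value of $\ell$ on the jet of a field $v$.

Choose a nonempty connected open set $U\subset\Gamma_b$ on which $u\ne0$, with $y\notin\overline U$. Let $D=\cO\cap B(y,\rho)$. We take $\rho$ so small that $\overline D$ misses $\overline U\cup\Gamma_s$, that $\cO\setminus\overline D$ is connected, and that $\overline D\subset\cO$ in the interior case.

Consider classical solutions $v$ of the homogeneous Stokes system in $D$ that satisfy the basal conditions on $\Gamma_b\cap\overline D$. Local elliptic estimates give $|\ell(v)|\le C\|v\|_{H^1(D)}$ for them. By the Hahn--Banach theorem, $\ell$ extends from these solutions to a bounded functional $\Lambda$ on $H^1(D)^3$. Let $(w,q)$ solve \eqref{eq:weak} for this $\Lambda$. Away from $\overline D$, it is a solution of the homogeneous problem of class $C^{6,1/2}\times C^{5,1/2}$. By the symmetry of $a$,
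\begin{equation}\label{eq:recip}
\Lambda(Sk)=\int_{\Gamma_b}k\cdot w .
\end{equation}
We use only variations supported in $U$. For these, the change in $\ell\circ\cJ$ is $\Lambda$ applied to the change in $u$.

\emph{Step 1: $w=0$ on $U$.} For fixed $b$ we have $u_{\beta+\gamma}=u-S(\gamma u_{\beta+\gamma})$. We iterate this identity and use \eqref{eq:recip}. The Hessian in the directions $\gamma,\tilde\gamma$ is then
\[
\int_{\Gamma_b}\gamma\,w\cdot S(\tilde\gamma u)+\int_{\Gamma_b}\tilde\gamma\,w\cdot S(\gamma u).
\]
Take $\gamma=\chi_r$ and $\tilde\gamma=\tilde\chi_r$, centred at any point of $U$, and divide by $r^3$. The limit is twice the form \eqref{eq:form}, with $k=u$ and $\tilde k=w$. A bound on the rank is preserved under pointwise limits of bilinear forms. So Lemma \ref{lem:blow}(ii) shows that $w$ vanishes at that point.

\emph{Step 2: $q$ is constant on $U$.} By Step 1 and the basal condition, the tangential traction of $w$ vanishes on $U$. Also $\nu\cdot\partial_\nu w=\dv w=0$ there. Hence
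\begin{equation}\label{eq:trac}
w=0,\qquad T(w,q)\nu=-q\nu\qquad\text{on }U .
\end{equation}
Let $\dot u$ be the derivative of the velocity, at fixed $x$, when the bed moves in the direction $h$. By Lemma \ref{lem:forward} it belongs to $C^5(\overline\cO)$. It solves the homogeneous system, and it satisfies the homogeneous boundary conditions outside the support of $h$. We differentiate $u(x',b)\cdot(\nabla b,-1)=0$ and use $\dv u=0$. This gives
\[
\dot u\cdot(\nabla b,-1)=-\bar u\cdot\nabla h-h\,\partial_3u\cdot(\nabla b,-1)=-\dv(h\bar u).
\]
Testing the equation for $\dot u$ with $w$ gives $a(\dot u,w)=0$, because $w=0$ on $U$. Green's formula for $w$ and \eqref{eq:trac} give $a(w,\dot u)=\Lambda(\dot u)-\int_Uq\,\dot u\cdot\nu$. Since $\nu\,dS=(\nabla b,-1)\,dx'$, an integration by parts yields
\begin{equation}\label{eq:shape}
\Lambda(\dot u)=\int_Uh\,u\cdot\tilde k\,dS,\qquad \tilde k=(1+|\nabla b|^2)^{-1/2}\nabla_{\Gamma_b}q .
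\end{equation}

Because $w=0$ on $U$, the same pair $(w,q)$ solves \eqref{eq:weak} when $\beta$ is replaced by $\beta+\gamma$. So \eqref{eq:shape} holds at $(b,\beta+\gamma)$, with the same $\tilde k$ and with $u_{\beta+\gamma}$ in place of $u$. The Hessian in the directions $h,\gamma$ is therefore
\[
-\int_Uh\,\tilde k\cdot S(\gamma u)\,dS .
\]
As in Step 1, Lemma \ref{lem:blow}(ii) gives $\tilde k=0$. Thus $q$ equals a constant $q_0$ on $U$.

\emph{Step 3: $(w,q)=0$ outside $\overline D$.} The pair $(w,q-q_0)$ has zero velocity and zero traction on $U$. Its extension by zero across $U$ is a weak solution of the Stokes system, and hence analytic. So the pair vanishes in the connected set $\cO\setminus\overline D$. The condition on $\Gamma_s$ then forces $q_0=0$.

\emph{Step 4: interior jets.} Let $v\in\cP_0\oplus\dots\oplus\cP_3$ be centred at $y$, and let $p_v$ be a polynomial with $\nabla p_v=\Delta v$. We test \eqref{eq:weak} with $v$, cut off outside a neighbourhood of $\overline D$. Since $w\in H_0^1(D)^3$ and $\dv w=0$, we get
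\[
\ell(v)=\int_D2E(w):E(v)=\int_DT(v,p_v):\nabla w=0 .
\]
So $\ell=0$, which is a contradiction.

\emph{Step 5: basal jets.} The radius $\rho$ was arbitrarily small. So \eqref{eq:recip} and Step 3 give $\ell(Sk)=0$ for every tangential $k\in C^{5,1/2}$ that vanishes near $y$. In the coordinates of Lemma \ref{lem:blow} at $y$, the functional acts on fields tangent to $\Gamma_b$ as
\[
\ell(v)=\ell_0(v'(0))+\ell_1(\nabla_{z'}v'(0)),\qquad(\ell_0,\ell_1)\ne0 .
\]
Apply this to $S(\chi_rk)$, where $\chi$ vanishes near the origin and $k_0$ is arbitrary, and let $r\to0$. If $\ell_1\neq0$, we obtain $\ell_1(\nabla_{z'}V'(0))=0$. If $\ell_1=0$, we first divide by $r$ and obtain $\ell_0(V'(0))=0$.

In both cases there is a nonzero vector polynomial $\lambda(\xi)$ such that the Fourier transform of $m\lambda$ is supported at the origin. Then $m\lambda$ is a polynomial. It is nonzero because $m$ is invertible. But $|\xi|^3m\lambda$ is also a polynomial, and $|\xi|^3$ is not a rational function. This is a contradiction.
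\end{proof}

\begin{lemma}\label{lem:regular}
For all $\theta$ outside a negligible set, $D_\theta\cJ_y(\theta)$ is onto for every $y\in\cO_\theta$, and $D_\theta\cJ_{y'}(\theta)$ is onto for every $y'\in\T^2$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:slides} we may assume that $\bar u\not\equiv0$. If surjectivity fails, then $\ell\circ D_\theta\cJ=0$ for some base point and some $\ell\ne0$. Regard the base point and $\ell$ together as a variable $\zeta\in\R^d$. By Lemma \ref{lem:hess}, there are $\vartheta_1,\dots,\vartheta_{d+1}$ in a fixed countable dense subset of $H$ such that
\[
\Phi(\theta,\zeta)=\big(\ell(D_\theta\cJ(\theta)\vartheta_i)\big)_{i=1}^{d+1}
\]
has a surjective $\theta$-derivative at the point in question. It also vanishes there. Apply Lemma \ref{lem:sard} to these countably many maps.
\end{proof}

\subsection{Jets along a sliding surface}
\begin{lemma}\label{lem:alg}
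There is a finite family of polynomial maps $\cP_0\oplus\dots\oplus\cP_3\to\R^2$ with the following property. For every $\theta$ and every sliding surface $\Sigma\subset\cO_\theta$, there are a member of the family and a nonempty open subset $\Sigma'\subset\Sigma$ such that this member vanishes and has rank two at $\cJ_y(\theta)$ for all $y\in\Sigma'$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:onto}
\partial_e:\cP_{j+1}\to\cP_j\quad\text{is onto for $e\ne0$ and $j=0,1,2$.}
\end{equation}
By rotation, take $e=(1,0,0)$. Given $v\in\cP_j$, integrate it in $z_1$. The divergence of the result depends only on $(z_2,z_3)$, and we remove it by subtracting a homogeneous field that depends only on these variables. This suffices for $j\le1$. For $j=2$, the operator $\curl\Delta$ maps the corrected field to a constant vector. We remove that vector by subtracting a combination of $(z_2^3,0,0)$, $(z_3^3,0,0)$ and $(0,z_3^3,0)$.

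Regard $F$ as a polynomial on $\cP_0\oplus\cP_1\oplus\cP_2$, and fix linear coordinates on each summand. This polynomial is not zero. Indeed, take $v_0=(1,0,0)$ and $v_1=(0,-z_2,z_3)$. By \eqref{eq:top} and \eqref{eq:onto}, $F$ is then a nonconstant function of $v_2$. Let $\mathcal F$ be the finite set consisting of $F$ and its nonzero partial derivatives of all orders. For $\Psi\in\mathcal F$ put
\[
\Psi^\sharp(v_0,\dots,v_3)=D\Psi(v_0,v_1,v_2)[\partial_{v_0}v_1,\partial_{v_0}v_2,\partial_{v_0}v_3].
\]
Then $\Psi^\sharp(\cJ_y)$ is the derivative of $y\mapsto\Psi(\cJ_y)$ along $u$. Our family consists of the pairs $(\Psi,\Psi^\sharp)$ and of the map given by the first two components of $v_0$.

If $u\equiv0$ on $\Sigma$, the last map works. Otherwise consider the $\Psi\in\mathcal F$ for which $\Psi(\cJ_y)$ vanishes on some nonempty open set $\Sigma'\subset\Sigma\cap\{u\ne0\}$. By Lemma \ref{lem:F}, $F$ is one of them. Choose one of least degree. It is not constant, so there is a largest $j$ such that $\Psi$ depends on $v_j$. By minimality, we can shrink $\Sigma'$ so that $D_{v_j}\Psi(\cJ_y)\ne0$ on it.

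Since $u$ is tangent to $\Sigma'$, we also have $\Psi^\sharp(\cJ_y)=0$ there. The derivative of $\Psi^\sharp$ in $v_{j+1}$ is $D_{v_j}\Psi\circ\partial_{v_0}$, which is nonzero by \eqref{eq:onto}. The polynomial $\Psi$ does not depend on $v_{j+1}$. So $(\Psi,\Psi^\sharp)$ has rank two.
\end{proof}

\subsection{Proof of Theorem \ref{thm:generic}}
We show that parts (i)--(iii) of Assumption \ref{ass} hold outside a negligible subset of $H$, and we treat (iv) separately. This proves both claims, since the Mat\'ern laws have full support in $H^{10}$. We discard the negligible set of Lemma \ref{lem:regular}.

\emph{Part (i).} Suppose that $\cO_\theta$ contains a sliding surface. The piece $\Sigma'$ from Lemma \ref{lem:alg} is locally a graph over a coordinate plane. So it contains a point $y$ with two rational coordinates. Fix these two, and let $\zeta$ be the third. Let $\Phi(\theta,\zeta)$ be the composition of $\cJ_y(\theta)$ with the map from Lemma \ref{lem:alg}. At the point in question, $\Phi=0$ and $D_\theta\Phi$ is onto $\R^2$. There are countably many such $\Phi$, and Lemma \ref{lem:sard} applies with $d=1$.

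\emph{Part (ii).} At a zero that is not hyperbolic, either $\tr\nabla\bar u=0$, or $\det\nabla\bar u=0$ and $\nabla\bar u\neq0$. The differential of the determinant is nonzero at every nonzero $2\times2$ matrix. So one of the maps $(\bar u,\tr\nabla\bar u)$ and $(\bar u,\det\nabla\bar u)$ vanishes at that point and has a surjective $\theta$-derivative. Apply Lemma \ref{lem:sard} with $\zeta=y'$ and $d=2$.

\emph{Part (iii).} At points of the bed where $u\neq0$, use the frame $e=u/|u|$, $n=-\nu$, $t=n\times e$. Put $\kappa=\frac12|u|(E_{nn}-E_{tt})$ and $X=\bar u\cdot\nabla$. Suppose that $g$ vanishes on a nonconstant arc of a trajectory. Either $\kappa\ne0$ somewhere on the arc, or $\kappa$ vanishes on all of it. So there is a point $y'$ with $\bar u(y')\neq0$ at which
\begin{equation}\label{eq:alt}
(g,Xg,X^2g)=0\ \text{ and }\ \kappa\ne0,\qquad\text{or}\qquad(\kappa,X\kappa,X^2\kappa)=0 .
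\end{equation}
Both triples involve at most five derivatives of $u$, so they are $C^1$ in $(\theta,y')$. By Lemma \ref{lem:sard} with $d=2$, it suffices to show that the relevant triple has a surjective $\theta$-derivative.

Keep $b$ fixed, and use the coordinates $z$ given by the frame $(e,t,n)$ at $y=(y',b(y'))$. Let $\delta_r$ denote the derivative with respect to $\beta$ in the direction $\chi_r$. Then $\delta_ru=-S(\chi_ru)$. Let $V$ be the field \eqref{eq:V} with $k_0=(1,0)$. By Lemma \ref{lem:blow}(i),
\[
r^{l-1}\nabla^l(\delta_ru)(y)\to-|u(y)|\,\nabla^lV(0),\qquad 0\le l\le 5 .
\]
So only the derivatives of highest order contribute to the limits below.

We have $X^jg=(u\cdot\nabla)^j\partial_{x_3}F[u]$ on the bed. By \eqref{eq:top}, its part of highest order at $y$ is $-|u|^{5+j}\kappa\,\partial_{z_1}^{j+1}\partial_{x_3}E_{23}(u)$. The part of highest order of $X^j\kappa$ is $\frac12|u|^{1+j}\partial_{z_1}^j(E_{33}-E_{22})(u)$. By \eqref{eq:symbols}, $E_{23}(V)=0$ on $\{z_3=0\}$. Let $n_3>0$ be the vertical component of $n$. For $j=0,1,2$ we obtain
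\begin{align*}
r^{j+2}\,\delta_r(X^jg)(y')&\to n_3|u|^{6+j}\kappa\;\partial_{z_1}^{j+1}\partial_{z_3}E_{23}(V)(0),\\
r^{j}\,\delta_r(X^j\kappa)(y')&\to-\tfrac12|u|^{2+j}\,\partial_{z_1}^j\big(E_{33}(V)-E_{22}(V)\big)(0).
\end{align*}
By \eqref{eq:symbols}, these limits are nonzero multiples of
\[
\kappa\int\frac{\xi_1^{j+2}\xi_2}{|\xi|}\hat\chi\,d\xi\qquad\text{and}\qquad\int\frac{\xi_1^{j+3}}{|\xi|^3}\hat\chi\,d\xi ,
\]
respectively. In the corresponding case of \eqref{eq:alt}, each is nonzero for a suitable $\chi$.

Suppose that a nontrivial linear combination of the three $\theta$-derivatives vanishes, and let $j$ be the largest index that occurs in it. We evaluate the combination on $\chi_r$, multiply by the power of $r$ that belongs to $j$, and let $r\to0$. The terms of lower index tend to zero, and the term of index $j$ does not. This contradiction proves surjectivity.

\emph{Part (iv).} If $b$ is analytic on an open set, then $\theta^1$ is smooth on a disc with rational centre and radius. Fix such a disc and a nonzero smooth cutoff $\omega$ supported in it. The sets $\{\theta:\|\omega\theta^1\|_{H^{\alpha+1}}\le j\}$, $j\in\mathbb N$, are closed and have empty interior in $H$. So (iv) holds on a residual set.

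Under a Mat\'ern law \eqref{eq:prior}, smoothness of $\tilde\theta^1$ on the disc is a tail event. If it had probability one, then stationarity would make $\tilde\theta^1$ smooth on $\T^2$ almost surely. This is false, because $\sum_kZ_{1k}^2=\infty$ almost surely. So the event has probability zero, and (iv) holds almost surely. \qed

\end{document}
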